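\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Optimal constants in variance bounds for heavy-tailed measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the heavy-tailed Cheeger inequalities of Feng (2026) can be improved. For measures with a finite $\alpha$-Cheeger constant, we find their optimal exponents and optimal leading constants. In the quadratic case, where $\frac23<\alpha<1$, the constant $K$ is given by a root of a Bessel equation, and for $\alpha\geq\frac79$ no lower-order term is needed.

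Our main lower bound concerns the Pareto measure $d\mu_\lambda=(\lambda-1)x^{-\lambda}dx$ on $[1,\infty)$, with $\lambda>3$. Let $C_*(\lambda)$ be the smallest constant such that
\[
\Var_{\mu_\lambda^n}(f)\leq C_*(\lambda)\,n^{\frac{2}{\lambda-1}}
\]
for all $n$ and all Euclidean $1$-Lipschitz functions $f$. We prove that $e^{-C(\lambda-3)/\lambda^2}K\leq C_*(\lambda)\leq K$, where $K$ is taken at $\alpha=1-1/\lambda$ and $C$ is universal. In particular, as $\lambda\to\infty$,
\[
C_*(\lambda)=\frac{4}{\lambda^2}\left(1-\frac{2^{4/3}\xi}{\lambda^{2/3}}+\frac{2\log\lambda}{\lambda}+O\Big(\frac1\lambda\Big)\right),
\]
where $-\xi$ is the first zero of the Airy function. For large $\lambda$ our examples are self-normalized sums, and the coordinate maximum falls short of them by a factor tending to $24/\pi^2$. The same construction gives a three-term expansion for the largest variance of a $1$-Lipschitz function of $n$ independent standard exponential variables.
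\end{abstract}

\section{Introduction}

The largest variance of a $1$-Lipschitz function, called the spread constant by \citet{ABS}, is a basic measure of concentration. For product measures on $\R^n$ with the $\ell_1$ distance it is known exactly, since the sum of the coordinates is extremal \citep{BH96}. For the Euclidean distance it stays bounded in $n$ precisely when the common factor satisfies a Poincar\'e inequality \citep{GRS}. Under polynomial tails it therefore grows with the dimension.

The order of this growth is understood. \citet{BCR} found the scale of the fluctuations through weak Poincar\'e inequalities. Related weak and weighted inequalities appear in \citet{BL09}, \citet{BZ} and \citet{CGGR}, and \citet{Fresen} gives tail bounds under a condition on the quantile function. The closest work to ours is \citet{Feng}. There, a Cheeger inequality for $1$-Lipschitz functions is proved and tensorized, and the coordinate maximum is shown to have the largest variance under a Pareto product, up to a constant factor.

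These results leave the constants open, as well as the exponent in one of Feng's inequalities. We identify the extremal functions in dimension one, and then construct Lipschitz functions of many variables that nearly attain the tensorized bound. The second step is the main difficulty. Tensorization is exact for sums $\sum_i g(x_i)$, but it only sees the mean square of the gradient, and the relevant sums have Lipschitz constant $\sqrt n$.

We first fix notation. Let $\nu$ be a probability measure on $\R^d$. We write $m_\nu(f)$ for a median of $f$, and
\[
|\nabla f|(x)=\limsup_{y\to x}\frac{|f(x)-f(y)|}{|x-y|},\qquad
\nu^+(A)=\liminf_{h\downarrow0}\frac{\nu(A^h)-\nu(A)}{h},
\]
where $A^h$ is the Euclidean $h$-neighborhood of $A$. Lipschitz constants refer to the Euclidean distance unless another is named. Following \citet{Feng}, the $\alpha$-Cheeger constant is
\[
\I(\nu,\alpha)=\sup_{A\text{ Borel}}\frac{\min\{\nu(A),1-\nu(A)\}}{\nu^+(A)^\alpha}.
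\]
Throughout, we use the parameters
\[
a=\frac{\alpha}{1-\alpha},\qquad \lambda=a+1,\qquad \theta=1-\frac2a=\frac{3\alpha-2}{\alpha},\qquad L(\nu)=a\,\I(\nu,\alpha)^{1/\alpha}.
\]
The number $L(\nu)$ scales like a length under dilations. The Pareto measure $\mu_\lambda$ has tail $x^{-a}$ and satisfies $L(\mu_\lambda)=1$. Indeed, $L(\mu_\lambda)\leq1$ is \citet[Lemma~4.2]{Feng}, and half-lines give equality.

Our first result concerns the $L^1$ norm of the gradient.

\begin{theorem}\label{thm:L1}
Suppose $\frac12<\alpha<1$, $0<\I(\nu,\alpha)<\infty$ and $1\leq\beta<a$. Let $f$ be $1$-Lipschitz and put $\eps=\E_\nu|\nabla f|$. Then
\[
\big(\E_\nu|f-m_\nu(f)|^\beta\big)^{1/\beta}\leq L(\nu)\Big(K_1\,\eps^{\frac1\beta-\frac1a}+4\eps\Big),
\qquad K_1=\left(\frac{\Gamma(\beta+1)\Gamma(a-\beta)}{\Gamma(a)}\right)^{1/\beta}.
\]
For $\nu=\mu_\lambda$ and every $\eps\in(0,\frac12)$, there is such an $f$ for which the left side equals $K_1\eps^{\frac1\beta-\frac1a}$.
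\end{theorem}

\citet[Theorem~1.2]{Feng} bounds the $\beta$th moment by a multiple of $\eps^{\alpha-\beta(1-\alpha)}$, notes that this exponent need not be optimal, and settles the case $\beta=1$. By Theorem~\ref{thm:L1}, the optimal exponent is $1/\alpha$ times larger for every $\beta$. The extremal functions are the ramps $(x-t)_+$.

In the quadratic case the ramps are no longer extremal. Let $J_\kappa$ be the Bessel function of the first kind and $j_\kappa$ its first positive zero.

\begin{definition}
For $a>2$, let $\zeta$ be the unique solution in $(0,j_{a/2-1})$ of
\begin{equation}\label{eq:root}
\zeta J_{a/2}(\zeta)=(a-1)J_{a/2-1}(\zeta),
\end{equation}
and set
\begin{equation}\label{eq:K}
K=K(a)=\frac{a}{(a-2)\,\zeta^2}\left(\frac{(a-1)(a-2)+a\zeta^2}{2(a-1)^2}\right)^{2/a}.
\end{equation}
We also put $\chi=0$ if $\alpha\geq\frac79$, and $\chi=1$ otherwise.
\end{definition}

For example, when $\lambda=4$, equation \eqref{eq:root} reads $\tan\zeta=-\zeta$, and $K\approx1.076$.

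\begin{theorem}\label{thm:L2}
Suppose $\frac23<\alpha<1$ and $0<\I(\nu,\alpha)<\infty$. Let $f$ be $1$-Lipschitz and put $\eps=\E_\nu|\nabla f|^2$. Then
\[
\E_\nu|f-m_\nu(f)|^2\leq L(\nu)^2\Big(K\eps^\theta+\frac{\chi}{\theta}\,\eps\Big).
\]
For $\nu=\mu_\lambda$, there are $1$-Lipschitz functions with $\eps\to0$ and $\Var_\nu(f)/\eps^\theta\to K$.
\end{theorem}

Thus $K$ is always the optimal leading coefficient. For $\frac79\leq\alpha<1$, the best constant in \citet[Theorem~1.3]{Feng} is exactly $a^2K\,\I(\nu,\alpha)^{2/\alpha}$. As $\alpha\to1$ we have $a^2K\to4$, the constant in the classical Cheeger inequality. The result resembles the sharp Nash inequality of \citet{CL}, whose constant also comes from a free boundary problem for a Bessel equation.

The constants printed in \citet[Theorems~1.3 and~1.4]{Feng} contain different powers of $\I(\nu,\alpha)$ from ours. The powers above are forced by dilation. The discrepancy comes from a factor $\I$ written in place of $\I^{1/\alpha}$ in the co-area step there, and it does not affect the exponents of $\eps$.

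We turn to product measures. For a probability measure $\mu$ on $\R$ and $0<\delta\leq1$, define
\[
V_n(\mu,\delta)=\sup\big\{\Var_{\mu^n}(f):\ |f(x)-f(y)|\leq\min\{|x-y|_2,\ \delta|x-y|_1\}\text{ for all }x,y\big\}.
\]
This pair of conditions is familiar from \citet{BL97}. The second limits the influence of each coordinate and is redundant for $\delta=1$. We write $V_n(\mu)=V_n(\mu,1)$.

\begin{theorem}\label{thm:product}
Suppose $\frac23<\alpha<1$ and $0<\I(\mu,\alpha)<\infty$. Then for all $n$ and $\delta$,
\[
V_n(\mu,\delta)\leq L(\mu)^2\Big(K(n\delta^2)^{2/a}+\frac\chi\theta\Big)
\qquad\text{and}\qquad
V_n(\mu_\lambda,\delta)\leq K(n\delta^2)^{2/a}.
\]
If $\lambda>3$ is fixed, $\delta\to0$ and $n\delta^2\to\infty$, then
\[
V_n(\mu_\lambda,\delta)=(1+o(1))\,K(n\delta^2)^{2/a}.
\]
\end{theorem}

So in this regime tensorization is asymptotically exact, and the Pareto law is asymptotically the worst law with its $\alpha$-Cheeger constant. Our main lower bound treats $\delta=1$, the setting of \citet[Theorem~1.6]{Feng}.

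\begin{theorem}\label{thm:Pareto}
There is a universal constant $C$ such that, for every $\lambda>3$,
\begin{equation}\label{eq:main}
e^{-C(\lambda-3)/\lambda^2}K\ \leq\ \liminf_{n\to\infty}\frac{V_n(\mu_\lambda)}{n^{2/(\lambda-1)}}\ \leq\ C_*(\lambda):=\sup_{n\geq1}\frac{V_n(\mu_\lambda)}{n^{2/(\lambda-1)}}\ \leq\ K.
\end{equation}
As $\lambda\to\infty$, each of these quantities equals
\begin{equation}\label{eq:expansion}
\frac{4}{\lambda^2}\left(1-\frac{2^{4/3}\xi}{\lambda^{2/3}}+\frac{2\log\lambda}{\lambda}+O\Big(\frac1\lambda\Big)\right),
\end{equation}
where $-\xi=-2.338\ldots$ is the first zero of the Airy function $\operatorname{Ai}$.
\end{theorem}

For comparison, Feng's constant is about $9.24$ at $\lambda=4$ and is asymptotic to $64/\lambda^2$. The classical Hardy inequality already gives the better upper bound $4/(a(a-2))$, see \eqref{eq:Hardy}, but it misses the second term of \eqref{eq:expansion}. The lower bound given by the maximum is asymptotic to $\pi^2/(6\lambda^2)$.

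The tool behind Theorem~\ref{thm:Pareto} is Lemma~\ref{lem:self}, which replaces a sum by a $1$-Lipschitz function with almost the same variance. Its closest predecessor is the argument of \citet{GRS}, who apply an infimum convolution to a sum and then use the central limit theorem. We need a finite-dimensional estimate whose error is comparable to the \emph{square} of the fluctuation of the length of the gradient. We obtain it by dividing the sum by a corrected version of that length. The lemma does not use heavy tails, and in Theorem~\ref{thm:exp} we apply it to the exponential law.

Section~2 collects the technical lemmas. Theorems~\ref{thm:L1} and~\ref{thm:L2} are proved in Section~3, and Theorems~\ref{thm:product} and~\ref{thm:Pareto} in Section~4. Section~5 compares our examples with the maximum, treats the exponential law, and records what remains open.

\section{Technical lemmas}

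We write $s=1/a$, $b=a/2$ and $p(x)=ax^{-a-1}$. Let $\Pi$ be the infinite measure $p(x)\,dx$ on $(0,\infty)$. Its restriction to $[1,\infty)$ is $\mu_\lambda$, and $X$ denotes a random variable with law $\mu_\lambda$. We will use the bathtub principle: if $0\leq c\leq1$, $\int c\,d\Pi\leq\eps$, and $k\geq0$ is nondecreasing, then
\begin{equation}\label{eq:bathtub}
\int ck\,d\Pi\leq\int_{\eps^{-s}}^\infty k\,d\Pi .
\end{equation}

The first lemma reduces our inequalities to dimension one. It is a rearrangement argument of P\'olya--Szeg\H{o} type (see \citealp{MM}), and it adds an energy estimate to the quantile bound of \citet[Lemma~2.1]{Feng}. We rearrange both tails together, since treating them separately would lose a constant factor. Put
\[
\ell(x)=2^s\quad\text{for }1\leq x<2^s,\qquad \ell(x)=1\quad\text{for }x\geq2^s .
\]

\begin{lemma}\label{lem:rearr}
Suppose $L(\nu)=1$, and let $f$ be $1$-Lipschitz with median $0$. There is a measurable $c:[1,\infty)\to[0,1]$ such that, with $g(x)=\int_1^x\ell(y)c(y)\,dy$, the variable $g(X)$ has the law of $|f|$ and
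\[
\E\,c(X)^q\leq\E_\nu|\nabla f|^q\qquad\text{for all }q\geq1.
\]
\end{lemma}

\begin{proof}
The hypothesis gives $\nu^+(A)\geq a\,\nu(A)^{1+s}$ whenever $\nu(A)\leq\frac12$. For $t>0$, put
\[
F(t)=\nu(|f|>t),\qquad Q(t)=F(t)^{-s},\qquad P(t)=\frac{p(Q(t))}{\ell(Q(t))},
\]
with $P(t)=0$ if $F(t)=0$. We claim that $\nu^+(|f|>t)\geq P(t)$. This is immediate if $F(t)\leq\frac12$. Otherwise, note that $\{f>t\}$ and $\{f<-t\}$ are at distance at least $2t$ and have measures $F_\pm\leq\frac12$. Hence
\[
\nu^+(|f|>t)\geq a(F_+^{1+s}+F_-^{1+s})\geq2^{-s}aF(t)^{1+s}=P(t).
\]

For Lipschitz $h$, the co-area inequality of \citet[Lemma~3.2]{BH97} states that $\E_\nu|\nabla h|\geq\int\nu^+(h>t)\,dt$. Applying it to truncations of $|f|$ gives
\[
\int_E P(t)\,dt\leq\E_\nu\big[|\nabla f|\,\mathbf 1_E(|f|)\big]
\]
for compact intervals $E\subset(0,\infty)$. The inequality extends to open sets, and then to Borel sets by outer regularity. Let $\mathcal L$ be the law of $|f|$. Since $|\nabla f|\leq1$, we can write $P(t)\,dt=\gamma(t)\,\mathcal L(dt)$, where $0\leq\gamma\leq1$ and $\gamma(|f|)$ is at most the conditional expectation of $|\nabla f|$ given $|f|$. The function $\gamma$ vanishes at the atoms of $\mathcal L$, and we take $\gamma(0)=0$.

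Let $g(x)$ be the Lebesgue measure of $\{t>0:Q(t)<x\}$. Then $g(1)=0$, and $g(x)>t$ if and only if $Q(t)<x$. So $g(X)$ has law $\mathcal L$. With $c=\gamma\circ g$, Jensen's inequality gives the bound on $\E\,c(X)^q$.

It remains to identify $g'$. The measure $dg$ is the image under $Q$ of Lebesgue measure on $\{F>0\}$. Also $Q(g(x))=x$ unless $g(x)$ is $0$ or an atom of $\mathcal L$, and in those cases $c(x)=0$. Thus for Borel $\psi\geq0$, with $\psi(\infty)=0$,
\[
\int\psi\,\frac p\ell\,dg=\int\psi(Q(t))P(t)\,dt=\int\psi(Q(t))\gamma(t)\,\mathcal L(dt)=\int_1^\infty\psi\,c\,p\,dx .
\]
Therefore $dg=\ell c\,dx$.
\end{proof}

For the rest of this section we assume $a>2$. We use the following standard facts, valid for $\kappa>0$; see \citet[Chapters~III and~XV]{Watson} and \citet[Sections~10.6 and~10.21]{NIST}.
\begin{itemize}
\item[(J1)] $(x^\kappa J_\kappa)'=x^\kappa J_{\kappa-1}$, \ $xJ_\kappa'=\kappa J_\kappa-xJ_{\kappa+1}$, \ and \ $J_{\kappa-1}+J_{\kappa+1}=2\kappa J_\kappa/x$.
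\item[(J2)] $J_{\kappa+1}/J_\kappa$ increases from $0$ to $\infty$ on $(0,j_\kappa)$. Also $\kappa<j_\kappa<j_{\kappa+1}$, and $J_\kappa'>0$ on $(0,\kappa]$.
\item[(J3)] $y(t)=J_\kappa(e^t)$ solves $y''=(\kappa^2-e^{2t})y$, and so is concave on $[\log\kappa,\log j_\kappa]$.
\item[(J4)] $j_\kappa=\kappa+2^{-1/3}\xi\kappa^{1/3}+O(\kappa^{-1/3})$ as $\kappa\to\infty$.
\end{itemize}
By (J2), equation \eqref{eq:root} has a unique solution in $(0,j_{b-1})$, and $J_b$ and $J_{b+1}$ are positive on $(0,\zeta]$. Our extremal function is
\[
G(x)=\frac{x^{b+1}J_{b+1}(x)}{\zeta^{b+1}J_b(\zeta)}\quad(0\leq x\leq\zeta),\qquad G(x)=G(\zeta)+x-\zeta\quad(x\geq\zeta).
\]
By (J1) and \eqref{eq:root}, we have $G(\zeta)=\frac a\zeta-\frac{\zeta}{a-1}$, and on $(0,\zeta)$,
\begin{equation}\label{eq:G}
G'(x)=\Big(\frac x\zeta\Big)^{b+1}\frac{J_b(x)}{J_b(\zeta)},\qquad (pG')'=-pG .
\end{equation}
In particular $G$ is $C^1$ and increasing. Near $0$ we have $G(x)=O(x^{a+2})$ and $G'(x)=O(x^{a+1})$, so $G$, $G^2$ and $G'^2$ are $\Pi$-integrable. Define a weight $W$ by
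\begin{equation}\label{eq:W}
\int_x^\infty G\,d\Pi=W(x)G'(x)p(x).
\end{equation}

\begin{lemma}\label{lem:G}
The function $G$ is convex and $1$-Lipschitz. We have $W=1$ on $(0,\zeta]$ and $W\geq1$ everywhere. Moreover,
\[
D:=\int(W-1)\,d\Pi=\zeta^{-a}\,\frac{(a-1)(a-2)+a\zeta^2}{(a-1)^2(a-2)} .
\]
\end{lemma}

\begin{proof}
For $x\geq\zeta$, direct integration gives
\[
W(x)=\frac{xG(x)}{a}+\frac{x^2}{a(a-1)}=\frac x\zeta+\frac{x(x-\zeta)}{a-1}.
\]
Hence $W(\zeta)=1$ and $W\geq1$ on $[\zeta,\infty)$. Integrating $(pG')'=-pG$ from $x$ to $\zeta$ shows that $W=1$ on $(0,\zeta]$. The value of $D$ follows from $\int_\zeta^\infty x^k\,d\Pi=a\zeta^{k-a}/(a-k)$ for $k=0,1,2$. Finally, for $x\leq\zeta$, identity \eqref{eq:W} reads $G'(x)=x\int_1^\infty G(xt)t^{-a-1}dt$. This is increasing in $x$, and $G'(\zeta)=1$.
\end{proof}

For $\rho>0$, put $G_\rho(x)=\rho G(x/\rho)$. Rescaling \eqref{eq:W} gives
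\begin{equation}\label{eq:Wrho}
\int_x^\infty G_\rho\,d\Pi=\rho^2W(x/\rho)G_\rho'(x)p(x),\qquad \int\big(W(x/\rho)-1\big)\,d\Pi(x)=\rho^{-a}D .
\end{equation}
Set $B=(a-2)D/2$. Then \eqref{eq:K} says that $K=B^{2/a}/\theta$. For $\eps>0$, the choice $\rho=(B/\eps)^{1/a}$ yields
\begin{equation}\label{eq:opt}
\eps+\rho^{-a}D=\eps/\theta,\qquad \rho^2(\eps+\rho^{-a}D)=K\eps^\theta .
\end{equation}

The next lemma uses a positive test function and the Cauchy--Schwarz inequality. This is a classical way to prove weighted inequalities on the line; see, for example, \citet{CW}.

\begin{lemma}\label{lem:line}
If $g:[0,\infty)\to\R$ is $1$-Lipschitz and $g(0)=0$, then
\[
\int g^2\,d\Pi\leq K\Big(\int g'^2\,d\Pi\Big)^\theta .
\]
Equality holds for $G$, which satisfies $\int G'^2\,d\Pi=B$ and $\int G^2\,d\Pi=B/\theta$. Furthermore,
\begin{equation}\label{eq:Hardy}
K\leq\frac{4}{a(a-2)}\leq\frac1\theta .
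\end{equation}
\end{lemma}

\begin{proof}
We have $g(x)^2\leq G_\rho(x)\int_0^xg'^2/G_\rho'$. By Fubini's theorem, \eqref{eq:Wrho} and Lemma~\ref{lem:G},
\begin{equation}\label{eq:line}
\int g^2\,d\Pi\leq\rho^2\int W(x/\rho)g'(x)^2\,d\Pi(x)\leq\rho^2\Big(\int g'^2\,d\Pi+\rho^{-a}D\Big).
\end{equation}
The inequality now follows from \eqref{eq:opt}. For $g=G$ and $\rho=1$, both steps in \eqref{eq:line} are equalities. So for $g=G$ the right side is minimized at $\rho=1$. Its derivative vanishes there, which gives $\int G'^2\,d\Pi=B$. Then $\int G^2\,d\Pi=B+D=B/\theta$.

With $x^b$ in place of $G_\rho$, the first step gives Hardy's inequality $\int g^2\,d\Pi\leq4a^{-2}\int x^2g'^2\,d\Pi$. For $g=G$, the last integral is at most $B^\theta/\theta$ by \eqref{eq:bathtub}. This proves \eqref{eq:Hardy}.
\end{proof}

We now give two ways to build a Lipschitz function of $n$ variables from a function of one variable. The first uses order statistics.

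\begin{lemma}\label{lem:order}
Let $N=n+1$. Suppose $h:[1,\infty)\to\R$ is nondecreasing, $\delta$-Lipschitz and constant on $[N^s,\infty)$, and that $N\E\,h'(X)^2\leq1$. Then $V_n(\mu_\lambda,\delta)\geq N\Var h(X)$.
\end{lemma}

\begin{proof}
Put $c(u)=h'((N/u)^s)$ for $1\leq u\leq N$, and $c_k=\int_k^{k+1}c(u)\,du$. Then $0\leq c_k\leq\delta$ and $\sum_kc_k^2\leq\int_1^Nc^2=N\E\,h'(X)^2\leq1$. Define
\[
f(x)=\sum_{k=1}^nc_kx_{(k)},\qquad x_{(1)}\geq\dots\geq x_{(n)} .
\]
Sorting is a contraction in both $\ell_1$ and $\ell_2$, so $f$ is admissible for $V_n(\mu_\lambda,\delta)$.

By the representation of \citet{Renyi}, the Pareto order statistics have the joint law of $X_{(k)}=\prod_{i=k}^ne^{sE_i/i}$, where the $E_i$ are independent standard exponential variables. Jensen's inequality gives $\E X_{(k)}\geq(N/k)^s$. For $j\leq k$,
\[
\frac{\Cov(X_{(j)},X_{(k)})}{\E X_{(j)}\,\E X_{(k)}}=\prod_{i=k}^n\frac{(1-s/i)^2}{1-2s/i}-1\geq\sum_{i=k}^n\frac{s^2}{i^2}\geq s^2\Big(\frac1k-\frac1N\Big).
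\]
Thus $\Cov(X_{(j)},X_{(k)})\geq M(j,k)$, where
\[
M(u,v)=s^2N^{2s}(uv)^{-s}\Big(\frac1{\max\{u,v\}}-\frac1N\Big).
\]
This kernel is nonincreasing in each variable on $[1,N]^2$. Substituting $u=Nx^{-a}$ and $v=Ny^{-a}$, we obtain
\[
\Var f\geq\int_1^N\!\!\int_1^Nc(u)c(v)M(u,v)\,du\,dv
=N\int_1^\infty\!\!\int_1^\infty h'(x)h'(y)\big(\max\{x,y\}^{-a}-(xy)^{-a}\big)\,dx\,dy .
\]
The last bracket is $\Cov(\mathbf 1_{X>x},\mathbf 1_{X>y})$, so the right side equals $N\Var h(X)$.
\end{proof}

The second construction is our main lemma. The squared gradient of $S=\sum_ig(x_i)$ is $T=\sum_ig'(x_i)^2$. When $T$ is usually close to $1$, a natural candidate is $2S/(1+T)$, whose denominator agrees with $\sqrt T$ to first order. Differentiating $T$ creates new terms, which we absorb using $\sum_ig'(x_i)^3$.

\begin{lemma}\label{lem:self}
Let $A\geq1$, let $Y$ be a real random variable with law $\mu$, and let $\Lambda\subseteq\R$ be a Borel set. Suppose $g:\R\to\R$ has a Lipschitz derivative and satisfies
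\begin{enumerate}
\item[(i)] $0\leq g'\leq1$, and $|g''|\leq Ag'$ Lebesgue almost everywhere;
\item[(ii)] $|g|\leq Ag'$ holds $\mu$-almost everywhere outside $\Lambda$;
\item[(iii)] $\E\,g(Y)^2<\infty$, \ $\E\,g(Y)=0$ \ and \ $n\E\,g'(Y)^2\leq1$.
\end{enumerate}
Then, with a constant $C(A)$ depending only on $A$,
\[
V_n(\mu)\geq n\E\,g(Y)^2-C(A)\,\tau,\qquad\text{where}\quad\tau=n\E\big[g'(Y)^3+(1+g(Y)^2)\mathbf 1_\Lambda(Y)\big].
\]
\end{lemma}

\begin{proof}
Put $\sigma^2=n\E\,g(Y)^2$. By (ii) and (iii), $\sigma^2\leq A^2+\tau$. So the claim is trivial if $\tau>1$, and we assume $\tau\leq1$. On $\R^n$, let
\[
S=\sum_ig(x_i),\qquad T=\sum_ig'(x_i)^2,\qquad U=\sum_ig'(x_i)^3,
\]
and define $f(x)$ as the unique real solution of
\begin{equation}\label{eq:implicit}
\frac{1+T}{2}\,f+U\sinh(4Af)=S .
\end{equation}
The left side has derivative at least $\frac12$ with respect to $f$. Hence $f$ has the sign of $S$, satisfies $|f|\leq2|S|$, and is locally Lipschitz.

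We first show that $f$ is $1$-Lipschitz. Lebesgue almost everywhere,
\begin{equation}\label{eq:grad}
\Big(\frac{1+T}2+4AU\cosh(4Af)\Big)\nabla f=v-\sinh(4Af)\nabla U,
\end{equation}
where $v_i=g'(x_i)(1-fg''(x_i))$. By (i), we have $|\nabla U|\leq3AU$ and $|v|^2\leq T+(2A|f|+A^2f^2)U$. Since $y+y^2/2\leq\cosh 4y$ for $y\geq0$,
\[
|v|\leq\frac{1+|v|^2}{2}\leq\frac{1+T}2+U\cosh(4Af).
\]
So the right side of \eqref{eq:grad} has norm at most $\frac{1+T}2+(1+3A)U\cosh(4Af)$. As $A\geq1$, this gives $|\nabla f|\leq1$ almost everywhere, and $f$ is $1$-Lipschitz.

Next we estimate the variance, evaluating all functions at independent copies $Y_1,\dots,Y_n$ of $Y$. Put $R=U\sinh(4A|f|)$. From \eqref{eq:implicit},
\[
|f|=\frac{2(|S|-R)}{1+T},\qquad R\leq|S|,\qquad R\leq Ue^{8A|S|}.
\]
Since $\frac{2}{1+T}\geq1-\frac{T-1}2$, we get $fS\geq S^2-\frac12S^2(T-1)-2|S|R$. Using $\E S=0$ and $\Var(f-S)\geq0$, we conclude that
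\begin{equation}\label{eq:varf}
\Var f\geq2\E[fS]-\sigma^2\geq\sigma^2-\E[S^2(T-1)]-4\E[|S|R].
\end{equation}
For the first error term, independence and (i)--(iii) give
\[
\E[S^2(T-1)]\leq\E[S^2(T-\E T)]=n\Cov\big(g(Y)^2,g'(Y)^2\big)\leq n\E[g(Y)^2g'(Y)^2]\leq A^2\tau .
\]
For the second, let $\Omega$ be the event that some $Y_i$ lies in $\Lambda$. Then
\[
\E[|S|R\,\mathbf 1_\Omega]\leq\sum_i\E[S^2\mathbf 1_\Lambda(Y_i)]\leq n\E[(g(Y)^2+\sigma^2)\mathbf 1_\Lambda(Y)]\leq(A^2+1)\tau .
\]
On $\Omega^c$ we use $|S|R\leq U(e^{MS}+e^{-MS})$, with $M=8A+1$. Outside $\Lambda$ we have $|g(Y)|\leq A$, and $|\E[g(Y)\mathbf 1_{\Lambda^c}(Y)]|=|\E[g(Y)\mathbf 1_\Lambda(Y)]|\leq1/n$. Taylor's formula therefore gives
\[
\E[e^{\pm Mg(Y)}\mathbf 1_{\Lambda^c}(Y)]\leq1+\frac{M'}{n},\qquad M'=M+M^2e^{MA}(A^2+1).
\]
By independence,
\[
\E[Ue^{\pm MS}\mathbf 1_{\Omega^c}]\leq ne^{MA}\,\E\,g'(Y)^3\,\Big(1+\frac{M'}n\Big)^{n-1}\leq e^{MA+M'}\tau .
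\]
Substituting these estimates into \eqref{eq:varf} completes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm:L1} and \ref{thm:L2}}

In both proofs we may dilate $\nu$ and add a constant to $f$, so that $L(\nu)=1$ and $m_\nu(f)=0$. Let $c$ and $g$ be given by Lemma~\ref{lem:rearr}. If $\eps=0$ then $g=0$, so we assume $\eps>0$.

\subsection{Proof of Theorem \ref{thm:L1}}

\begin{proof}
Put $g_0(x)=\int_1^xc$ and $h(x)=(x-\eps^{-s})_+$. Since $s<1$, we have $p\geq\frac14$ on $[1,2^s]$. Therefore
\begin{equation}\label{eq:excess}
0\leq g-g_0\leq(2^s-1)\int_1^{2^s}c(x)\,dx\leq4\eps .
\end{equation}
For $y\geq1$, Fubini's theorem gives
\[
\int_y^\infty g_0\,d\Pi=\int_1^\infty c\,k_y\,d\Pi,\qquad k_y(x)=s\,x^{a+1}\max\{x,y\}^{-a}.
\]
The function $k_y$ is increasing, so \eqref{eq:bathtub} yields $\int_y^\infty g_0\,d\Pi\leq\int_y^\infty h\,d\Pi$. For $t\geq0$, the set $\{g_0>t\}$ is empty or a half-line $(y,\infty)$. It follows that
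\[
\E(g_0(X)-t)_+\leq\E(h(X)-t)_+\qquad(t\geq0).
\]
Take $t=0$ if $\beta=1$, and integrate against $\beta(\beta-1)t^{\beta-2}dt$ if $\beta>1$. We obtain
\[
\E\,g_0(X)^\beta\leq\E\,h(X)^\beta=K_1^\beta\,\eps^{1-\beta/a}.
\]
Minkowski's inequality and \eqref{eq:excess} prove the upper bound. If $\eps<\frac12$, then under $\mu_\lambda$ the function $h$ has median $0$ and $\E|\nabla h|=\eps$. So $h$ is the required example.
\end{proof}

\subsection{Proof of Theorem \ref{thm:L2}}

\begin{proof}
Fix $\rho>0$ and put $H(x)=\int_1^x\ell^2G_\rho'$. By the Cauchy--Schwarz inequality and Fubini's theorem,
\begin{equation}\label{eq:CS}
\E\,g(X)^2\leq\int_1^\infty\frac{c(x)^2}{G_\rho'(x)}\Big(\int_x^\infty H\,d\Pi\Big)dx .
\end{equation}

We compare $H$ with $G_\rho$. By \eqref{eq:G}, the function $x^{-a-1}G'(x)$ is nonincreasing on $(0,\zeta]$, and it is clearly so beyond $\zeta$. Hence $G(tx)\leq t^{a+2}G(x)$ for $t\geq1$, and in particular $G_\rho(2^s)\leq2\cdot4^sG_\rho(1)$. The difference $H-G_\rho$ increases on $[1,2^s]$ and is constant afterwards. Thus
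\[
H-G_\rho\leq(4^s-1)G_\rho(2^s)-4^sG_\rho(1)\leq4^s(2\cdot4^s-3)G_\rho(1)\leq2\chi G_\rho(1).
\]
In the last step we used that $4^s<2$ always, and that $4^s\leq2^{4/7}<\frac32$ when $\alpha\geq\frac79$.

Next, $G_\rho$ is increasing, and convexity gives $G_\rho'(1)\geq G_\rho(1)$. So for $x\geq1$, by \eqref{eq:Wrho},
\[
x^a\int_x^\infty G_\rho\,d\Pi\geq\int_1^\infty G_\rho\,d\Pi\geq a\rho^2G_\rho'(1)\geq2\rho^2G_\rho(1).
\]
The last two displays show that $\int_x^\infty H\,d\Pi\leq(1+\chi\rho^{-2})\int_x^\infty G_\rho\,d\Pi$. Inserting this in \eqref{eq:CS} and using \eqref{eq:Wrho}, we find
\[
\E_\nu f^2=\E\,g(X)^2\leq(\rho^2+\chi)\,\E\big[W(X/\rho)c(X)^2\big]\leq(\rho^2+\chi)(\eps+\rho^{-a}D).
\]
The upper bound now follows from \eqref{eq:opt}.

For sharpness, take $f=G_\rho$ under $\mu_\lambda$, extended by $0$ to the negative axis, and let $\rho\to\infty$. By scaling and Lemma~\ref{lem:line},
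\[
\E\,G_\rho'(X)^2\sim\rho^{-a}B,\qquad\E\,G_\rho(X)^2\sim\rho^{2-a}B/\theta,\qquad\E\,G_\rho(X)=O(\rho^{1-a}).
\]
Hence $\eps\to0$ and $\Var(f)/\eps^\theta\to B^{1-\theta}/\theta=K$.
\end{proof}

\section{Proof of Theorems \ref{thm:product} and \ref{thm:Pareto}}

\subsection{Proof of Theorem \ref{thm:product}}

\begin{proof}
For the upper bound we tensorize as in \citet[Section~4]{Feng}. Mollification preserves both Lipschitz conditions and approximates $f$ uniformly, so we may assume that $f$ is smooth. Let $\E_i$ and $\Var_i$ act on the $i$th coordinate, and put $\eps_i=\E_i(\partial_if)^2$. Theorem~\ref{thm:L2}, applied to $f/\delta$ as a function of that coordinate, gives
\[
\Var_if\leq L(\mu)^2\Big(K\delta^{4/a}\eps_i^\theta+\frac\chi\theta\,\eps_i\Big).
\]
We have $\sum_i\E\eps_i\leq1$, and so $\sum_i\E\eps_i^\theta\leq n^{1-\theta}=n^{2/a}$ by Jensen's inequality. The inequality $\Var f\leq\sum_i\E\Var_if$ of \citet{ES} proves the first bound.

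For the Pareto law, let $h$ be $1$-Lipschitz on $[1,\infty)$. Applying Lemma~\ref{lem:line} to $h-h(1)$, extended by $0$ to $[0,1]$, gives $\Var h(X)\leq K(\E\,h'(X)^2)^\theta$. So the same argument works without the term containing $\chi$.

For the lower bound, put $N=n+1$, $\rho=(N\delta^2B)^s$ and $h(x)=\delta G_\rho(\min\{x,N^s\})$. Then $N\E\,h'(X)^2\leq N\delta^2\rho^{-a}B=1$, so Lemma~\ref{lem:order} applies. Our assumptions give $\rho\to\infty$ and $N^s/\rho=(\delta^2B)^{-s}\to\infty$. By dominated convergence,
\[
N\E\,h(X)^2=\frac{\rho^2}{B}\int_{1/\rho}^\infty G\big(\min\{y,N^s/\rho\}\big)^2\,d\Pi(y)\sim\frac{\rho^2}{\theta}=K(N\delta^2)^{2/a}.
\]
On the other hand, $N(\E\,h(X))^2=O(\rho^{2-a})$, which is negligible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Pareto}}

For large $a$ we will apply Lemma~\ref{lem:self} to $G$. This works because $\int G'^3\,d\Pi$ is smaller than $\int G'^2\,d\Pi$ by a factor of order $a$, as the next lemma shows.

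\begin{lemma}\label{lem:large}
As $a\to\infty$,
\begin{equation}\label{eq:zeta}
\zeta=b+2^{-1/3}\xi b^{1/3}+O(1),\qquad B\sim\frac a8\,\zeta^{-a}.
\end{equation}
For all sufficiently large $a$, the following hold:
\begin{enumerate}
\item[(a)] $G\leq2G'$ on $(0,\zeta]$, and $0\leq G''\leq5G'$ on $[b/2,\zeta)$;
\item[(b)] $\int G'^3\,d\Pi\leq33\,\zeta^{-a}$;
\item[(c)] $G'(x)\leq a^{-1}(x/\zeta)^{b+1}$ for $0<x\leq3b/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (J1) and \eqref{eq:root}, $\zeta J_{b-1}'(\zeta)=-bJ_{b-1}(\zeta)<0$. Hence $\zeta>b-1$ by (J2). The concave function in (J3), with $\kappa=b-1$, lies below its tangent at $\log\zeta$. Evaluating at $\log j_{b-1}$ gives $0\leq1-b\log(j_{b-1}/\zeta)$. Therefore
\[
e^{-1/b}j_{b-1}\leq\zeta<j_{b-1},
\]
and (J4) gives the estimate for $\zeta$. The estimate for $B$ follows from the formula for $D$. From now on $a$ is large, so that $\zeta>b$.

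(a) On $(0,\zeta]$, the ratio $G/G'=J_{b+1}/J_b$ is increasing. At $\zeta$ it equals $\frac a\zeta-\frac\zeta{a-1}$, which tends to $\frac32$. By \eqref{eq:G}, we have $G''=(a+1)G'/x-G\leq5G'$ for $b/2\leq x<\zeta$. Convexity gives $G''\geq0$.

(b) We have $\zeta J_b'(\zeta)/J_b(\zeta)=b-\zeta G(\zeta)\geq-b$. So (J3), with $\kappa=b$, gives
\begin{equation}\label{eq:tangent}
J_b(x)\leq\big(1+b\log(\zeta/x)\big)J_b(\zeta)
\end{equation}
for $b\leq x\leq\zeta$. This extends to $0<x<b$, since $J_b$ increases there. With $t=b\log(\zeta/x)$, we get $G'(x)\leq(1+t)e^{-t}$ for $x\leq\zeta$. In this variable $\Pi$ has density $2\zeta^{-a}e^{2t}$. Hence
\[
\int G'^3\,d\Pi\leq\zeta^{-a}+2\zeta^{-a}\int_0^\infty(1+t)^3e^{-t}\,dt=33\,\zeta^{-a}.
\]

(c) Since $J_b'(b)>0$, (J1) and (J2) give $J_{b+1}/J_b<1$ on $(0,b]$. Thus $xJ_b'(x)/J_b(x)\geq b-x\geq b/4$ on $(0,3b/4]$. For $x\leq3b/5$, it follows that $J_b(x)\leq(4/5)^{b/4}J_b(3b/4)$. By \eqref{eq:tangent}, this is at most $J_b(\zeta)/a$ for large $a$. Now use \eqref{eq:G}.
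\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Pareto}]
Write $V_n=V_n(\mu_\lambda)$. The upper bound in \eqref{eq:main} is Theorem~\ref{thm:product} with $\delta=1$. We prove the lower bound in three steps. Below, $C$ denotes universal constants and $a_0$ is a sufficiently large universal constant.

\medskip\noindent\emph{Step 1: an example for $a\geq a_0$.} Let
\[
n=\big\lfloor(b/2)^{-a}/B\big\rfloor,\qquad x_0=(nB)^{-s}.
\]
By \eqref{eq:zeta}, $n\to\infty$ as $a\to\infty$, and so $b/2\leq x_0\leq3b/5$. The variable $Y=x_0X$ satisfies
\begin{equation}\label{eq:Y}
n\E\,\psi(Y)=\frac1B\int_{x_0}^\infty\psi\,d\Pi\qquad\text{for all }\psi\geq0 .
\end{equation}
By \eqref{eq:W}, the mean $\bar G=\E\,G(Y)$ equals $aG'(x_0)/x_0$. Hence $0\leq\bar G\leq4G'(x_0)$.

Let $g=G-\bar G$ on $[x_0,\infty)$, continued to the left as an affine function with slope $G'(x_0)$. Let $\Lambda=(\zeta,\infty)$. By Lemma~\ref{lem:large}(a) and the monotonicity of $G'$, conditions (i) and (ii) of Lemma~\ref{lem:self} hold with $A=5$. Condition (iii) follows from \eqref{eq:Y} and $\int G'^2\,d\Pi=B$.

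On $\Lambda$ we have $|g(x)|\leq4+(x-\zeta)$, and
\[
\int_\zeta^\infty(x-\zeta)^2\,d\Pi=\frac{2\zeta^{2-a}}{(a-1)(a-2)}\leq\zeta^{-a}.
\]
Together with Lemma~\ref{lem:large}(b) and \eqref{eq:zeta}, this gives $\tau\leq C\zeta^{-a}/B\leq C/a$. Parts (a) and (c) of that lemma give
\[
\int_0^{x_0}G^2\,d\Pi\leq\frac{4}{a}\,\zeta^{-a-2}\int_0^{x_0}x\,dx\leq\zeta^{-a},
\qquad n\bar G^2\leq\frac{16\,x_0^{-a}G'(x_0)^2}{B}\leq\frac{\zeta^{-a}}B .
\]
Since $\int G^2\,d\Pi=B/\theta$, it follows that $n\E\,g(Y)^2\geq1/\theta-C/a$.

By Lemma~\ref{lem:self}, $1$-Lipschitz functions of $n$ independent copies of $Y$ reach variance at least $(1-C/a)/\theta$. Undoing the dilation, we obtain
\begin{equation}\label{eq:step1}
V_n\geq\Big(1-\frac Ca\Big)\frac{x_0^{-2}}{\theta}=\Big(1-\frac Ca\Big)Kn^{2s}.
\end{equation}

\medskip\noindent\emph{Step 2: larger dimensions.} For $k\geq1$ and $y\geq1$, put $v=y^{-a}$, $u=1-(1-v)^k$ and $\Phi_k(y)=k^su^{-s}$. The map $\Phi_k$ sends the law of the maximum of $k$ independent copies of $X$ to the law of $k^sX$. By the inequality of arithmetic and geometric means,
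\[
\frac{u}{kv}=\frac1k\sum_{j=0}^{k-1}(1-v)^j\geq(1-v)^{(k-1)/2}.
\]
Hence $0\leq\Phi_k'(y)=(kv/u)^{1+s}(1-v)^{k-1}\leq1$. Extend $\Phi_k$ by a constant to $y<1$.

Split $kn$ coordinates into $n$ blocks of size $k$, and apply $\Phi_k$ to the maximum of each block. This is a $1$-Lipschitz map from $\R^{kn}$ to $\R^n$, so $V_{kn}\geq k^{2s}V_n$. Since $V_N$ is nondecreasing in $N$, \eqref{eq:step1} gives $\liminf_NV_N/N^{2s}\geq(1-C/a)K$. This proves \eqref{eq:main} for $a\geq a_0$.

\medskip\noindent\emph{Step 3: the range $2<a\leq a_0$.} Here Feng's example suffices. The representation used in Lemma~\ref{lem:order} gives $\E X_{(1)}^k=\prod_{i\leq n}(1-ks/i)^{-1}\sim\Gamma(1-ks)n^{ks}$ for $k=1,2$. Thus
\begin{equation}\label{eq:max}
\lim_{n\to\infty}n^{-2s}\Var X_{(1)}=\Gamma(1-2s)-\Gamma(1-s)^2>0 .
\end{equation}
By \eqref{eq:Hardy}, the ratio of this limit to $K$ is at least
\[
\Gamma(1+\theta)-\theta\,\Gamma\Big(\frac{1+\theta}2\Big)^2 .
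\]
This function of $\theta$ is smooth and positive on $[0,1-2/a_0]$, and it equals $1$ at $0$. It is therefore at least $e^{-C\theta}$ on that interval. Since $\theta\leq C(\lambda-3)/\lambda^2$ for $a\leq a_0$, the proof of \eqref{eq:main} is complete.

\medskip
Finally, $K=B^{2/a}/\theta$ and \eqref{eq:zeta} give
\[
K=\zeta^{-2}\Big(1+\frac{2\log a}{a}+O\Big(\frac1a\Big)\Big),\qquad
\zeta^{-2}=\frac4{a^2}\Big(1-\frac{2^{4/3}\xi}{a^{2/3}}+O\Big(\frac1a\Big)\Big).
\]
Replacing $a$ by $\lambda=a+1$ only changes the error terms, and \eqref{eq:expansion} follows.
\end{proof}

\section{Consequences and extensions}

\subsection{How close the maximum is to being extremal}

\citet{Feng} shows that $V_n(\mu_\lambda)\leq C'(\lambda)\Var(\max_iX_i)$ for some constant $C'(\lambda)$. Our results give the size of this ratio at both ends of the range of $\lambda$. As $s\to0$, the limit in \eqref{eq:max} is asymptotic to $\pi^2s^2/6$. Combining this with Theorem~\ref{thm:Pareto} and Step~3 of its proof, we get
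\[
\limsup_{n\to\infty}\frac{V_n(\mu_\lambda)}{\Var(\max_{i\leq n}X_i)}\longrightarrow
\begin{cases}1&\text{as }\lambda\downarrow3,\\[2pt] 24/\pi^2&\text{as }\lambda\to\infty,\end{cases}
\]
and the same holds for the lower limit. In particular, $C'(\lambda)$ cannot be smaller than $24/\pi^2-o(1)$ as $\lambda\to\infty$.

\subsection{The exponential law}

As $a\to\infty$, the variable $a(X-1)$ converges in law to the standard exponential measure $\mu_{\exp}$. Its Poincar\'e constant is $4$, so $V_n(\mu_{\exp})\leq4$ for all $n$ \citep{BL97}. Lemma~\ref{lem:self} shows how little this bound can be improved in dimension $n$.

\begin{theorem}\label{thm:exp}
As $n\to\infty$,
\[
V_n(\mu_{\exp})=4-\frac{16\pi^2}{(\log n)^2}+\frac{96\pi^2\log\log n}{(\log n)^3}+O\Big(\frac1{(\log n)^3}\Big).
\]
\end{theorem}

\begin{proof}
Let $Y$ have law $\mu_{\exp}$. For small $\omega>0$, put
\[
t=\frac{4}{1+4\omega^2},\qquad z=\frac{\pi-2\arctan(2\omega)}{\omega}=\frac\pi\omega+O(1),
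\]
so that $\sin(\omega z)=t\omega$. Define
\[
\varphi(x)=e^{(x-z)/2}\,\frac{\sin(\omega x)}{t\omega}\quad(0\leq x\leq z),\qquad\varphi(x)=1\quad(x\geq z).
\]
On $(0,z)$, the ratio $\varphi'/\varphi=\frac12+\omega\cot(\omega x)$ decreases to $1/t$. Hence $\varphi$ increases from $0$ to $1$.

Let $H=t(\varphi-\varphi')$ on $[0,z)$, and $H(x)=t-1+x-z$ for $x\geq z$. Then $H$ is continuous, and $H'=\varphi$ because $\varphi''-\varphi'+\varphi/t=0$ on $(0,z)$. Direct integration gives
\begin{equation}\label{eq:flux}
\E[H(Y)\mathbf 1_{Y>x}]=w(x)\varphi(x)e^{-x},\qquad w(x)=t+(x-z)_+ .
\end{equation}
In particular $\E H(Y)=0$.

For a $1$-Lipschitz $h$ and $0\leq y<x$, we have $(h(x)-h(y))^2\leq(H(x)-H(y))\int_y^xh'^2/\varphi$, with equality for $h=H$. Integrating over two independent copies of $Y$ and using \eqref{eq:flux}, we obtain
\[
\Var h(Y)\leq\E[w(Y)h'(Y)^2]\leq t\,\E\,h'(Y)^2+e^{-z},\qquad\Var H(Y)\geq tB_0,
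\]
where
\[
B_0=\E\,\varphi(Y)^2=e^{-z}\Big(1+\frac1{(t\omega)^2}\int_0^z\sin^2(\omega x)\,dx\Big)=\Theta(z^3e^{-z}).
\]
Tensorizing as in Section~4.1 gives $V_n(\mu_{\exp})\leq t+ne^{-z}$. For large $n$, continuity allows us to choose $\omega$ so that $n(B_0+e^{-z})=1$. Then
\begin{equation}\label{eq:z}
ne^{-z}=\Theta(z^{-3}),\qquad z=\log n+3\log\log n+O(1).
\end{equation}

For the lower bound, define $g$ on $\R$ by $g'(x)=\varphi(\max\{x,1\})$ and $\E\,g(Y)=0$, and let $\Lambda=(z,\infty)$. We check the conditions of Lemma~\ref{lem:self} with $A=9$. We have $0\leq\varphi'\leq2\varphi$ on $[1,z)$, which gives (i). We also have $0\leq\varphi'\leq2\varphi(1)$ on $[0,1]$, so $|H|\leq8g'$ on $[0,z]$. On $[0,\infty)$, the function $g-H$ has mean zero and oscillation at most $\varphi(1)$, and (ii) follows. Finally $\varphi(1)\leq e^{-z/2}$, so $n\E\,g'(Y)^2\leq n(B_0+e^{-z})=1$, which gives (iii).

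The bound $\varphi(z-y)\leq(1+y)e^{-y/2}$ for $0\leq y\leq z$ yields $\E\,g'(Y)^3=O(e^{-z})$. On $\Lambda$ we have $|g(x)|\leq9+x-z$. Hence $\tau=O(ne^{-z})$. Since $g'\geq H'\geq0$ on $[0,\infty)$,
\[
n\Var g(Y)\geq n\Var H(Y)\geq tnB_0=t(1-ne^{-z}).
\]
Lemma~\ref{lem:self} and the upper bound now give
\[
V_n(\mu_{\exp})=t+O(z^{-3})=4-\frac{16\pi^2}{z^2}+O(z^{-3}),
\]
and \eqref{eq:z} finishes the proof.
\end{proof}

\subsection{What remains open}

We have not determined $C_*(\lambda)$ exactly for any fixed $\lambda$. Theorem~\ref{thm:Pareto} gives it up to a factor that tends to $1$ as $\lambda\downarrow3$ and as $\lambda\to\infty$. We also do not know whether the lower-order term in Theorem~\ref{thm:L2} is needed for some $\alpha\in(\frac23,\frac79)$.

\end{document}
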